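\documentclass[11pt]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{float}
\usepackage{algorithm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Sorg}{S_{\mathrm{org}}}

\begin{document}

\title{A Short Proof of the Strongly-Polynomial 2-Approximation for Sparse Wasserstein Barycenters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Finitely supported probability measures have a Wasserstein barycenter that is sparse and whose optimal transport does not split mass. Borgwardt showed that both properties can be retained by a $2$-approximation. His proof optimizes over the union of the input supports, removes mass split through a lexicographic recovery algorithm, and then alternates between the two to restore sparsity and optimality of the transport.

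We give a shorter proof, in which no recovery is needed. We replace each input point by a line through it, all in the same generic direction. Optimizing over these lines is still a small linear program, and an exchange argument shows that an optimum cannot split mass. All of the original guarantees follow. In addition, a sparse $2$-approximation with a non-mass splitting optimal transport is found in strongly-polynomial time. An iteration is needed only if that measure must also be supported on weighted centroids.
\end{abstract}

\section{Introduction}

Wasserstein barycenters are a notion of average for probability measures, with uses in statistics, economics, imaging and facility location \cite{ac,abm,coo}. Let $P_1,\dots,P_N$ be probability measures on $\R^d$ with finite supports of sizes $|P_i|$, and let $\lambda_1,\dots,\lambda_N>0$ have sum $1$. A \emph{barycenter} is a measure attaining
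\begin{equation}\label{eq:bary}
\phi^*:=\inf_P\phi(P),\qquad \phi(P):=\sum_{i=1}^N\lambda_iW_2(P,P_i)^2 .
\end{equation}
Here $W_2$ is the quadratic Wasserstein distance, and $P$ ranges over the probability measures with finite second moment. We write
\[
\Sorg:=\bigcup_{i=1}^N\supp(P_i),\qquad
S:=\Big\{\sum_{i=1}^N\lambda_ix_i:\ x_i\in\supp(P_i)\Big\}
\]
for the original support and for the set of weighted centroids. Let $n:=\sum_i|P_i|$ and $m:=n-N+1$. A measure is \emph{sparse} if it has at most $m$ support points. A transport from it is \emph{non-mass splitting} if each support point serves a single point of each $P_i$.

\subsection{Exact and approximate algorithms}

Anderes, Borgwardt and Miller \cite{abm} proved that there is a sparse barycenter in $S$ with a non-mass splitting optimal transport. The set $S$ can be exponentially large. Barycenters are NP-hard to compute in general \cite{ab-hard}, although polynomial time suffices in fixed dimension \cite{ab-fixed,wrk}.

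This suggests restricting the support. For a nonempty closed set $G\subseteq\R^d$, let $\phi_G$ be the infimum of $\phi$ over the measures supported in $G$. A minimizer is called an \emph{approximate barycenter (in $G$)}. The following statement collects Theorems 1--5 of Borgwardt \cite{b}. Here and below, running times refer to rational input. All other claims hold for real input.

\medskip
\noindent\textbf{Main Theorem.}
{\itshape
\begin{enumerate}
\item[(a)] We have $\phi_{\Sorg}\le2\phi^*$, and the factor $2$ is attained for some input.
\item[(b)] A sparse approximate barycenter in $\Sorg$, with an optimal transport, can be found in strongly-polynomial time.
\item[(c)] A measure on at most $m^2$ points of $S$, with a non-mass splitting transport of cost at most $\phi_{\Sorg}$, can be found in strongly-polynomial time.
\item[(d)] Finitely many strongly-polynomial improvement steps yield a sparse approximate barycenter that is supported on a subset of $S$ and has a non-mass splitting optimal transport of cost at most $\phi_{\Sorg}$.
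\end{enumerate}}

Later work has concentrated on the approximation factor. Von Lindheim \cite{l-simple} observed that the mixture $\sum_i\lambda_iP_i$ achieves the factor $2$, as does a random input measure in expectation. He also glued two-marginal plans into a sparse multi-marginal plan with expected factor $2$ \cite{l-mot}. Wang and Xie \cite{wx} reached the factor $1+1/t$ by optimizing over the averages of $t$ input points. To our knowledge, the only proof of the full statement, including non-mass split, is the one in \cite{b}.

Most of that proof concerns the recovery algorithm behind (c) and (d). It breaks each support point into centroids, and has to ensure that no two of them coincide. For this, it first shifts mass between all pairs of support points, until the masses are greedily lexicographically maximal. It then creates the centroids in a second lexicographic order. Both stages require a correctness proof and a running time analysis.

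\subsection{Contributions}

We prove the Main Theorem without a recovery stage. An exact barycenter does not split mass because its support points are free to move. Our observation is that \emph{freedom in a single generic direction is enough}. Since transport along a line is solved by sorting, this much freedom still leads to a linear program of polynomial size. One algorithm (Theorem~\ref{thm:alg}) and one short exchange argument (Lemma~\ref{lem:split}) then give (b), (c) and (d). Ties may be broken arbitrarily throughout, and no result on exact barycenters is used.

The argument also proves more (Theorem~\ref{thm:split}). The bound $m^2$ in (c) drops to $m$. Further, all properties of the measure in (d), except support in $S$, are obtained in strongly-polynomial time. In \cite{b}, they are reached together only through an iteration whose running time is left open.

Parts (c) and (d) are phrased in \cite{b} as guarantees for two particular algorithms; we obtain the same guarantees from different algorithms. Part (a) already has a short proof, and we claim no new idea for it. Section~\ref{sec:prelim} fixes notation and states the two classical results that we use. Section~\ref{sec:main} contains the proof, and Section~\ref{sec:sample} an example.

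\section{Preliminaries}\label{sec:prelim}

\subsection{Transports and centroids}

A \emph{transport} from $P$ is a random vector $(Z,X)$, with $X=(X_1,\dots,X_N)$, in which $Z$ has law $P$ and $X_i$ has law $P_i$. Its cost is
\[
\cost(Z,X):=\E\sum_i\lambda_i\|Z-X_i\|^2 .
\]
Any $N$ couplings of $P$ with $P_1,\dots,P_N$ combine to a transport: draw $Z$, then draw the $X_i$ independently given $Z$. Hence $\phi(P)$ is the least cost of a transport from $P$. A transport is non-mass splitting exactly when $X$ is a function of $Z$. An \emph{outcome} is a value of $(Z,X)$ of positive probability.

We call a transport \emph{$G$-optimal} if $Z\in G$ and $\cost(Z,X)=\phi_G$. In this case the law of $Z$ is an approximate barycenter in $G$, and $(Z,X)$ is an optimal transport from it.

With a transport we always associate the centroid and the variance
\[
C:=\sum_i\lambda_iX_i\in S,\qquad
V:=\sum_i\lambda_i\|X_i-C\|^2=\sum_{i<l}\lambda_i\lambda_l\|X_i-X_l\|^2 .
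\]
Expanding the squares gives the second expression for $V$, as well as the identity
\begin{equation}\label{eq:var}
\sum_i\lambda_i\|Z-X_i\|^2=V+\|Z-C\|^2 .
\end{equation}

\subsection{Linear programs and transport on a line}

\begin{proposition}[Tardos \cite{t}]\label{prop:tardos}
A feasible and bounded linear program $\min\{c^Tv: Bv=b,\ v\ge0\}$, with $b,c$ rational and all entries of $B$ in $\{0,\pm1\}$, can be solved in strongly-polynomial time.
\end{proposition}

As usual, Gaussian elimination turns the solution into an optimal vertex. A vertex has at most as many nonzero entries as $B$ has rows.

\begin{proposition}[{\cite[Theorem 2.18]{v}}]\label{prop:sort}
Among the couplings of two finitely supported measures of equal mass on a line, the monotone coupling, which matches equal quantiles, has the least quadratic cost.
\end{proposition}

\section{Main Results}\label{sec:main}

\subsection{A strongly-polynomial $2$-approximation}

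We begin with part (a). The proof is the nearest-point argument of \cite{b}, applied to an arbitrary transport.

\begin{theorem}\label{thm:two}
We have $\phi_{\Sorg}\le2\phi^*$, and there is an input with $\phi_{\Sorg}=2\phi^*>0$.
\end{theorem}

\begin{proof}
Given a transport $(Z,X)$, let $Z'\in\Sorg$ be nearest to $C$ among $X_1,\dots,X_N$. A minimum is at most an average, so $\|Z'-C\|^2\le V$. By (\ref{eq:var}),
\[
\phi_{\Sorg}\le\cost(Z',X)\le2\,\E V\le2\cost(Z,X).
\]
Now take the infimum over $(Z,X)$. For unit masses at $-1$ and $1$ with equal weights, $\cost(Z,X)=1+\E Z^2$. Thus $\phi^*=1$ and $\phi_{\Sorg}=2$. \qed
\end{proof}

Next, we optimize over sets of the form
\[
G=A+\R u=\bigcup_jL_j,\qquad L_j:=a_j+\R u,
\]
where $A=\{a_1,\dots,a_{|A|}\}\subset\R^d$ and $u\in\R^d$. We allow $u=0$, in which case $G=A$. Let $\Pi$ be the orthogonal projection onto $\R u$. If $Z\in L_j$, then $\|Z-X_i\|^2=\dist(X_i,L_j)^2+\|\Pi(Z-X_i)\|^2$. Applying (\ref{eq:var}) to the projected points, we get
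\begin{equation}\label{eq:line}
\sum_i\lambda_i\|Z-X_i\|^2\ \ge\ \sum_i\lambda_i\dist(X_i,L_j)^2+\sum_{i<l}\lambda_i\lambda_l\|\Pi(X_i-X_l)\|^2 .
\end{equation}
Equality holds if $\Pi Z=\Pi C$, that is, if $Z$ is the point of $L_j$ nearest to $C$.

Each term on the right involves at most two of the measures, which leads to a small linear program. Let $P_i$ have mass $p_{ik}$ at $x_{ik}$, numbered so that $u^Tx_{i1}\le u^Tx_{i2}\le\cdots$. Consider
\begin{equation}\label{eq:lp}
\begin{aligned}
\min_{z,y,w\ge0}\quad&\sum_{i,j,k}\lambda_i\dist(x_{ik},L_j)^2\,y_{ijk}
+\sum_{i<l}\sum_{j,k,h}\lambda_i\lambda_l\|\Pi(x_{ik}-x_{lh})\|^2\,w^{il}_{jkh}\\
\text{s.t.}\quad&\sum_ky_{ijk}=z_j,\qquad\sum_jy_{ijk}=p_{ik},\\
&\sum_hw^{il}_{jkh}=y_{ijk},\qquad\sum_kw^{il}_{jkh}=y_{ljh},
\end{aligned}
\end{equation}
with one constraint for each choice of the free indices ($i<l$). Here $y_{ijk}$ is the mass sent from $L_j$ to $x_{ik}$, and $w^{il}_j$ couples the parts of $P_i$ and $P_l$ that are served by $L_j$. For $u=0$ the variables $w$ can be dropped, and (\ref{eq:lp}) is the usual fixed-support program \cite{abm,b,coo}.

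\begin{algorithm}[H]
\caption{Sparse approximate barycenter in $A+\R u$}\label{alg:lines}
\smallskip
\textbf{Input:} measures $P_i$, weights $\lambda_i$, a nonempty finite set $A$, a vector $u$.
\begin{enumerate}
\item \textbf{(Solve)} Find an optimal solution $(z,y,w)$ of (\ref{eq:lp}).
\item \textbf{(Sort)} List the outcomes of the following transport. Pick $j$ with probability $z_j$, and then $T$ uniformly in $[0,z_j)$. For each $i$, set
\[
X_i=x_{ik}\quad\text{if}\quad\sum_{k'<k}y_{ijk'}\le T<\sum_{k'\le k}y_{ijk'} .
\]
Let $Z$ be the point of $L_j$ nearest to $C$.
\item \textbf{(Reweight)} Minimize the cost over all nonnegative weights on the listed outcomes, subject to total weight $1$ and $\Pr(X_i=x_{ik})=p_{ik}$ for all $i$ and all $k<|P_i|$. Return the transport given by an optimal vertex.
\end{enumerate}
\end{algorithm}

Step 2 is the north-west corner rule, versions of which appear in \cite{b,l-mot}. Step 3 is the vertex argument for sparsity from \cite{abm}. The algorithm is deterministic, as it only lists the outcomes.

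\begin{theorem}\label{thm:alg}
Let $G=A+\R u$. Algorithm~\ref{alg:lines} returns a $G$-optimal transport with at most $m$ outcomes, in strongly-polynomial time.
\end{theorem}

\begin{proof}
Let $\gamma$ be the optimal value of (\ref{eq:lp}). Given any transport with $Z\in G$, let $J$ be the first index with $Z\in L_J$. Then
\begin{gather*}
z_j=\Pr(J=j),\qquad y_{ijk}=\Pr(J=j,\,X_i=x_{ik}),\\
w^{il}_{jkh}=\Pr(J=j,\,X_i=x_{ik},\,X_l=x_{lh})
\end{gather*}
is feasible. By (\ref{eq:line}), its value is at most $\cost(Z,X)$. Hence $\gamma\le\phi_G$.

In Step 2, the probability of picking $j$ and setting $X_i=x_{ik}$ is $y_{ijk}$, so $X_i$ has law $P_i$. Further, (\ref{eq:line}) holds with equality. The expectation of its first sum is the $y$-part of the objective. Given $j$, the numbers $u^TX_i$ are all nondecreasing in $T$, so every pair $\Pi X_i,\Pi X_l$ is coupled monotonically. By Proposition~\ref{prop:sort}, the expectation of the second sum is at most the $w$-part of the objective. So this transport costs at most $\gamma$, and is $G$-optimal. It is feasible in Step 3, so the output is $G$-optimal too. Step 3 has $1+\sum_i(|P_i|-1)=m$ equations, so at most $m$ outcomes keep a positive weight.

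Program (\ref{eq:lp}) has $O(|A|n^2)$ variables and constraints. Step 2 sorts partial sums of $y$ and lists at most $|A|n$ outcomes. Both linear programs have matrices with entries in $\{0,\pm1\}$. Their objective coefficients are rational, have polynomial length, and take $O(Nd)$ arithmetic operations each. As in \cite{b}, Proposition~\ref{prop:tardos} gives the running time. \qed
\end{proof}

Part (b) of the Main Theorem is the case $A=\Sorg$, $u=0$.

\subsection{Non-Mass Split without Recovery}

We call $u$ \emph{generic} if $u^Tx\ne u^Tx'$ for all distinct $x,x'\in\Sorg$. Such a vector is found in strongly-polynomial time by trying $u=(1,\tau,\dots,\tau^{d-1})$ for $\tau=1,\dots,dn^2$. Indeed, each $u^T(x-x')$ is a nonzero polynomial in $\tau$ with fewer than $d$ roots. From now on, we fix a generic $u$.

The next lemma replaces the recovery algorithm. The exchange in its proof is familiar from exact barycenters; see \cite[Proposition 2.4]{l-mot}.

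\begin{lemma}\label{lem:split}
Let $G=A+\R u$, and let $(Z,X)$ be a $G$-optimal transport that takes finitely many values. Then $X$ is a function of $Z$, and $X$ is also a function of $C$.
\end{lemma}

\begin{proof}
By (\ref{eq:var}), in each outcome of any such transport, $Z$ is a point of $G$ nearest to $C$. Since $G$ contains the line $Z+\R u$, this forces
\begin{equation}\label{eq:orth}
u^TZ=u^TC .
\end{equation}
Suppose that $(s,x)$ and $(s,x')$ are outcomes with $x_i\ne x_i'$. Take the same small mass from both, and exchange $x_i$ and $x_i'$ on these two portions. No pair $(Z,X_l)$ changes its law, so the new transport is $G$-optimal. On the first portion, $Z$ is still $s$, but $u^TC$ has changed by $\lambda_iu^T(x_i'-x_i)\ne0$. This contradicts (\ref{eq:orth}), so $X$ is a function of $Z$.

Now choose, for each value $c$ of $C$, one nearest point $\rho(c)\in G$. By (\ref{eq:var}), the transport $(\rho(C),X)$ is $G$-optimal. By the first claim, $X$ is a function of $\rho(C)$, and hence of $C$. \qed
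\end{proof}

\begin{theorem}\label{thm:split}
Let $(Z,X)$ be the output of Algorithm~\ref{alg:lines} for $A=\Sorg$ and a generic $u$. The laws $P$ of $Z$ and $P'$ of $C$ are sparse and are found in strongly-polynomial time. Moreover:
\begin{enumerate}
\item[(i)] $P$ is an approximate barycenter, and $(Z,X)$ is a non-mass splitting optimal transport from $P$.
\item[(ii)] $P'$ is supported in $S$, and $(C,X)$ is a non-mass splitting transport from $P'$.
\end{enumerate}
Both transports cost at most $\phi_{\Sorg}\le2\phi^*$.
\end{theorem}

\begin{proof}
Let $G=\Sorg+\R u\supseteq\Sorg$. Theorem~\ref{thm:alg} and Lemma~\ref{lem:split} give everything but the cost bound. By (\ref{eq:var}) and Theorem~\ref{thm:two},
$\cost(C,X)\le\cost(Z,X)=\phi_G\le\phi_{\Sorg}\le2\phi^*$. \qed
\end{proof}

Statement (ii) proves part (c), with $m$ in place of $m^2$.

\subsection{An Iteration for Support in $S$}

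Part (d) asks for one measure that satisfies both (i) and (ii). This is the case if $Z=C$. Following the $k$-means-like scheme of \cite{b}, we restart from the centroids until this happens.

\begin{algorithm}[H]
\caption{Moving the lines to the centroids}\label{alg:iter}
\smallskip
\textbf{Input:} measures $P_i$, weights $\lambda_i$, a generic $u$. Start with $A=\Sorg$.
\begin{enumerate}
\item Run Algorithm~\ref{alg:lines} for $A$ and $u$ to obtain $(Z,X)$.
\item If $Z=C$ in all outcomes, return $(Z,X)$. Otherwise, replace $A$ by the set of values of $C$ and repeat.
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{thm:iter}
Algorithm~\ref{alg:iter} stops after finitely many rounds, each of which runs in strongly-polynomial time. The law of the returned $Z$ is a sparse approximate barycenter supported on a subset of $S$, and $(Z,X)$ is a non-mass splitting optimal transport of cost at most $\phi_{\Sorg}\le2\phi^*$.
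\end{theorem}

\begin{proof}
If a round replaces $A$ by $A'$, then $C\in A'$, and (\ref{eq:var}) gives
\[
\phi_{A'+\R u}\le\cost(C,X)=\phi_{A+\R u}-\E\|Z-C\|^2<\phi_{A+\R u}.
\]
So no set recurs, and the cost never exceeds $\phi_{\Sorg}$. Each $A'$ consists of at most $m$ points of the finite set $S$. Hence the algorithm stops, and each round is strongly polynomial. At the end, $Z=C\in S$. Theorem~\ref{thm:alg} and Lemma~\ref{lem:split} give the remaining properties. \qed
\end{proof}

This completes the proof of the Main Theorem.

\section{A Sample Computation and Scaling}\label{sec:sample}

\begin{example}
We take the instance that illustrates mass split in \cite[Example 1]{b}. The weights are equal, and
\[
P_1=\tfrac14\delta_{(0,1)}+\tfrac12\delta_{(1,0)}+\tfrac14\delta_{(2,1)},\qquad
P_2=\tfrac14\delta_{(0,0)}+\tfrac12\delta_{(1,1)}+\tfrac14\delta_{(2,0)} .
\]
The vector $u=(1,3)$ is generic, and $G=\Sorg+\R u$ consists of the points $(\xi,\eta)$ with $3\xi-\eta\in\{-1,0,2,3,5,6\}$. A point of $P_1$ and a point of $P_2$ have distance $1$ or $\sqrt5$, so $V$ is $\frac14$ or $\frac54$. The vertical matching uses only pairs at distance $1$. The centroid of any pair at distance $1$ has squared distance $\frac14$ from $\Sorg$ and $\frac1{40}$ from $G$. By (\ref{eq:var}),
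\[
\phi^*=\tfrac14,\qquad\phi_G=\tfrac{11}{40},\qquad\phi_{\Sorg}=\tfrac12 .
\]
In Theorem~\ref{thm:split}, $P$ is thus a $1.1$-approximation, supported outside of $S$, and $P'$ is an exact barycenter. \qed
\end{example}

The shorter proof comes with a larger linear program. For $A=\Sorg$, program (\ref{eq:lp}) has $O(n^3)$ variables, compared to $O(n^2)$ for the fixed-support program, and we make no claim about practical speed. As for the iteration in \cite{b}, we have no polynomial bound on the number of rounds of Algorithm~\ref{alg:iter}.

Finally, Theorem~\ref{thm:alg} and Lemma~\ref{lem:split} hold for every finite $A$. For the set $A$ of averages of $t$ points of $\Sorg$, with repetition allowed, Wang and Xie \cite[Theorem 3]{wx} prove $\phi_A\le(1+1/t)\phi^*$. With this choice, the proof of Theorem~\ref{thm:split} gives (i) and (ii) with factor $1+1/t$, in strongly-polynomial time for each fixed $t$.

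\end{document}
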